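# Bias of Estimators and the Sign of Optimal Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the optimal size of a regularization term is positive. In linear regression a little weight decay always lowers the generalization error. In a nonlinear system the bias of the estimator enters the optimal size and can reverse its sign, even when the model is correct and the examples far outnumber the parameters.

Call a regularization term *safe* if its asymptotically optimal size is nonnegative for every input distribution. For analytic systems satisfying a nondegeneracy condition, we prove that safe penalties on the parameter exist locally if and only if, in suitable coordinates, the parameters giving a prescribed output at a prescribed input form a hyperplane. For a regular tanh network with one hidden layer and at least two inputs, no penalty with nonzero gradient at the true parameter is safe. For logistic regression on the unit ball in any dimension above one, weight decay is safe exactly when the true parameter has norm at most $2\sqrt2+2\log(1+\sqrt2)=4.591\ldots$. Among penalties on the output of a binary classifier, only negative entropy is safe for all networks with a linear last layer.

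## 1 Introduction

Murata [2001] expressed the size of regularization that minimizes the generalization error through the bias and variance of the unregularized estimator. For a convex penalty the variance contributes a nonnegative term, but the contribution of the bias can have either sign. We ask for which learning systems, and for which penalties, the sum is nonnegative whatever the distribution of the inputs.

For linear regression with weight decay, positivity is the existence theorem of Hoerl and Kennard [1970] and Theobald [1974]. The usual large-sample treatments of logistic ridge regression (Schaefer et al. [1984], le Cessie and van Houwelingen [1992]) use a linearization that leaves out the bias of maximum likelihood. Blagus and Goeman [2020] found that the effect of slight shrinkage on fitted probabilities depends on the shrinkage target and on how the errors are weighted. Ehrhardt et al. [2023] give conditions for a positive optimal size in inverse problems. Negative optimal sizes are known for linear regression with more parameters than examples (Kobak et al. [2020]) and under distribution shift (Patil et al. [2024]).

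Here the dimension is fixed, the model is correct, and training and test data have the same law. We show that the existence of a penalty that can be trusted for all input distributions is a rigid geometric property, and we identify the systems that have it. We know of no earlier characterization of this kind.

## 2 Bias of Estimators and Optimal Size

Let the input set $X\subset\mathbb R^N$ be the closure of a bounded connected open set, and let $\Theta\subset\mathbb R^m$ be open and connected. Given $x$, the scalar output $y$ follows an exponential family with density $\exp(y\eta-\Psi(\eta))$. The learning system computes $\eta=\eta(x,\theta)$, which is real analytic near $X\times\Theta$ and takes values in the interior of the natural parameter interval. The pointwise loss at $z=(x,y)$ is

$$d(z,\theta)=\Psi(\eta(x,\theta))-y\,\eta(x,\theta).$$

This covers Gaussian regression, binary classification and Poisson regression. We write

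$$f=\Psi'(\eta),\qquad V=\Psi''(\eta)>0,\qquad u=\nabla_\theta f,\qquad A=\nabla_\theta^2f,$$

so that $f$ and $V$ are the conditional mean and variance of $y$. For a matrix $A$ we put $A(v,v)=v^TAv$. A parameter is *regular* if the vectors $u(x)$, $x\in X$, span $\mathbb R^m$.

The examples $z_1,\dots,z_n$ are i.i.d. The inputs have a distribution $\mu$ with support $X$, and the outputs follow the model at a regular parameter $\theta^*$. Quantities are evaluated at $\theta^*$ unless we say otherwise. The Fisher information $Q=E(uu^T/V)$ is positive definite.

Let $K$ be a compact neighborhood of $\theta^*$ in which no other parameter gives the same function $f$. A small ball always has this property. For a smooth function $\rho(x,\theta)$, define

$$\bar\theta(\alpha)=\operatorname*{argmin}_{\theta\in K}\left\{\sum_{p=1}^nd(z_p,\theta)+\alpha r_n(\theta)\right\},\qquad r_n(\theta)=\frac1n\sum_{p=1}^n\rho(x_p,\theta).$$

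We consider *weight penalties* $\rho=r(\theta)$ and *output penalties* $\rho=\varphi(f(x,\theta))$. In both cases put

$$r=E\rho(x,\cdot),\qquad \dot r=\nabla r(\theta^*),\qquad \ddot r=\nabla^2r(\theta^*).$$

With $L(\theta)=Ed(Z,\theta)$, the expected generalization error is $G_n(\alpha)=EL(\bar\theta(\alpha))$.

The unregularized estimator $\hat\theta=\bar\theta(0)$ has bias $b/n+O(n^{-3/2})$, where

$$b=-\frac12Q^{-1}E\left(\frac uV\operatorname{tr}(Q^{-1}A)\right) \tag{1}$$

(Box [1971], Cordeiro and McCullagh [1991]). Define

$$\kappa=2\,b\cdot\dot r+\operatorname{tr}(Q^{-1}\ddot r). \tag{2}$$

**Lemma 1** *Suppose $\dot r\ne0$. Uniformly for bounded $\alpha$,*

$$G_n(\alpha)-G_n(0)=\frac1{n^2}\left(\frac{\alpha^2}2\,\dot r^TQ^{-1}\dot r-\alpha\kappa\right)+O(n^{-5/2}). \tag{3}$$

*Every sequence $\alpha_n$ that minimizes $G_n$ over $\mathbb R$ up to $o(n^{-2})$ converges to*

$$\alpha_{\rm opt}=\frac{\kappa}{\dot r^TQ^{-1}\dot r}. \tag{4}$$

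Expansions of this type are classical (see for example Ghosh and Sinha [1981]). We give a proof in Appendix A because the factor 2 in Eq.(2) is missing from Theorem 1 of Murata [2001], and our constants depend on it. As a check, take $y\sim N(f(\theta),1)$ with $m=1$ and $r=f$. Regularization shifts the fitted mean by $-\alpha/n$, so the optimal size is zero. Eq.(2) gives zero, whereas the formula without the factor gives $f''/(2f'^2)$.

The leading bias of $r(\hat\theta)$ is $\kappa/(2n)$. Thus the optimal size is positive exactly when unregularized learning overestimates the penalty at this order. If $\kappa<0$, every fixed $\alpha>0$ is worse than no regularization for all large $n$.

**Definition** *A penalty is safe at $\theta^*$ if $\kappa\ge0$ for every input distribution $\mu$.*

The number $\kappa$ is weakly continuous in $\mu$ wherever $Q$ is nonsingular. We may therefore test safety on finitely supported distributions with nonsingular $Q$. If a penalty is not safe, it has $\kappa<0$ for some $\mu$ with a smooth positive density. Also, $\kappa$ does not depend on the coordinates for $\theta$, since the second-derivative terms that a change of coordinates adds to $A$ and $\ddot r$ cancel in Eq.(2).

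## 3 Influence of Input Distributions on Optimal Size

In this section and the next, $r$ is a weight penalty. A distribution with $m-1$ frequent inputs and one rare input gives the following necessary condition.

**Lemma 2** *Let $u(x_1),\dots,u(x_{m-1})$ be linearly independent and orthogonal to $v\neq0$. Let $\gamma$ satisfy $u(x_j)\cdot\gamma=A(x_j)(v,v)$ for $j<m$. If $r$ is safe, then for every $x$ with $u(x)\cdot v\ne0$,*

$$\ddot r(v,v)-\dot r\cdot\gamma\ \ge\ (\dot r\cdot v)\,\frac{A(x)(v,v)-u(x)\cdot\gamma}{u(x)\cdot v}. \tag{5}$$

Fixing the outputs at the frequent inputs leaves a curve in parameter space. The lemma says that along this curve $r$ must be convex at $\theta^*$ as a function of the output at the rare input. For generalized linear models on a ball, this condition is also sufficient.

**Theorem 1** *Suppose that, for a bounded vector function $\beta$,*

$$A(x)=u(x)\beta(x)^T+\beta(x)u(x)^T. \tag{6}$$

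*Then $r$ is safe if*

$$\ddot r(v,v)\ge2\,(\beta(x)\cdot v)(\dot r\cdot v)\qquad\text{for all }v\ne0\text{ and all }x\text{ with }u(x)\ne0. \tag{7}$$

*Strict inequality implies $\kappa>0$ for every $\mu$. If every hyperplane through the origin is spanned by vectors $u(x)$, then condition (7) is also necessary for safety.*

The proofs of Lemma 2 and Theorem 1 are given in Appendix B. Linear regression has $\beta=0$, so every convex penalty is safe. For any system satisfying Eq.(6), the penalty

$$r(\theta)=\exp(c|\theta|^2/2),\qquad c>\sup|\beta|^2, \tag{8}$$

satisfies (7) strictly, because the difference of the two sides is

$$cr\left\{|v|^2+c(\theta\cdot v)^2-2(\beta\cdot v)(\theta\cdot v)\right\}\ge cr\left\{|v|^2-(\beta\cdot v)^2/c\right\}.$$

**Corollary 2** *Consider logistic regression $\eta=\theta\cdot x$, with $X$ the unit ball and $m\ge2$.*

*(i) Weight decay $r=|\theta|^2/2$ is safe at $\theta^*$ if and only if*

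$$|\theta^*|\le2\sqrt2+2\log(1+\sqrt2)=4.591\ldots$$

*(ii) The penalty $\exp(|\theta|^2/8)$ is safe at every $\theta^*$. If a radial penalty $F(|\theta|)$ with $F'>0$ on $(0,\infty)$ is safe at every $\theta^*$, then $\log F'(t)\ge(1-o(1))\,t^2/8$ as $t\to\infty$.*

The proof is given in Appendix C. For example, let $\theta^*=(2,5)$, and give probabilities $0.995$ and $0.005$ to the inputs $(\frac12,\frac12)$ and $(1,0)$. Weight decay then has $\kappa\approx-69$.

## 4 Characterizing Systems with Safe Regularization

We now show that the structure (6) is forced, up to a change of coordinates. Call a regular parameter *rich* if, at some input, the vectors

$$u,\quad D_1u,\quad D_2u$$

are linearly independent, where $D_1,D_2$ are derivatives along two fixed input directions. In other words, the direction of the gradient sweeps out at least a surface as the input varies. This requires $N\ge2$ and $m\ge3$, but $m$ may be far larger than $N$.

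**Theorem 3** *Let $\theta^*$ be rich, and suppose that some weight penalty with $\dot r\ne0$ is safe at $\theta^*$. Then there is a symmetric bilinear map $\Gamma:\mathbb R^m\times\mathbb R^m\to\mathbb R^m$, independent of $x$, such that*

$$A(x)(v,v)=u(x)\cdot\Gamma(v,v)\qquad\text{whenever }u(x)\neq0\text{ and }u(x)\cdot v=0. \tag{9}$$

The proof is given in Appendix D. The conclusion does not involve the penalty, so a system that violates it rules out all such penalties at once.

**Corollary 4** *Let $\eta$ be computed by a multi-layered Perceptron with at least two inputs, tanh hidden units and a linear output unit, all weights and thresholds being modifiable. With one hidden layer, let $\theta^*$ be any regular parameter. With more hidden layers, let $\theta^*$ be any regular parameter outside a certain null set. Then every weight penalty with $\dot r\ne0$ has $\alpha_{\rm opt}<0$ for some input distribution.*

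The proof is given in Appendix E. The corollary applies however convex the penalty is, and even if it is chosen with knowledge of $\theta^*$.

Call a system *flat* if every parameter has a neighborhood with coordinates, independent of $x$, in which all level sets $\{\theta:f(x,\theta)=c\}$ are locally affine hyperplanes. Examples are a monotone function of $\theta\cdot h(x)$, and a monotone function of a ratio of two affine functions of $\theta$.

**Theorem 5** *Suppose that every $\theta\in\Theta$ is rich and that $u$ does not vanish on $X\times\Theta$. The following are equivalent.*

*(a) The parameters at which some weight penalty with nonzero gradient is safe do not form a Lebesgue null set.*

*(b) The system is flat.*

*(c) Every parameter has a neighborhood $U$ and a weight penalty without critical points in $U$ such that $\alpha_{\rm opt}>0$ for every $\theta^*\in U$ and every input distribution.*

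The proof is given in Appendix F. The geometric steps in Appendices D and F adapt the axiom of planes of Cartan [1928] and the geometry of paths of Douglas [1928], and end with a theorem of Weyl [1921]. The new step is to derive their hypotheses from a one-sided inequality for a single penalty.

Richness cannot be dropped from Theorem 3. Take Gaussian regression with $X=[0,1]$, $\theta^*=0$ and

$$f=\theta_1+\theta_2x+\theta_3x^2+\theta_3^2e^x.$$

Eq.(9) fails, since with $v=(-x^2,0,1)$ it would make $e^x$ a polynomial. By Eq.(1), $b$ is $-(Q^{-1})_{33}$ times the coefficient vector of the least squares quadratic fit to $e^x$. That fit interpolates $e^x$ at three points of $[0,1]$, so its coefficients are bounded uniformly in $\mu$. Hence weight decay toward any point close enough to $0$ is safe. The contrast between one and two inputs parallels the nonexistence of Chebyshev systems on planar domains (Mairhuber [1956]).

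## 5 Regularization of Outputs

An output penalty changes with the input distribution, so Theorem 3 does not apply to it. Let $\Psi^*$ be the convex conjugate of $\Psi$. In Gaussian regression $\Psi^*(f)=f^2/2$. In binary classification $\Psi^*$ is the negative entropy, which is the confidence penalty of Pereyra et al. [2017].

**Theorem 6** *(i) Suppose that $\eta(\cdot,\theta^*)\not\equiv0$ and that some vector $c$ satisfies $c\cdot\nabla_\theta\eta=\eta$ on $X$ at $\theta^*$. The latter holds whenever the last layer is linear and modifiable. Then the output penalty $\varphi=\Psi^*$ has $\kappa=m$ for every input distribution, and*

$$\alpha_{\rm opt}=\frac m{E(V\eta^2)}. \tag{10}$$

*(ii) In the logistic regression of Corollary 2, let $\theta^*\ne0$. An output penalty $\varphi$ is safe at $\theta^*$ if and only if, on the range of $f(\cdot,\theta^*)$, it is a nonnegative multiple of $\Psi^*$ plus a constant.*

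The proof is given in Appendix G. To first order, the penalty in (i) multiplies $\eta$ by $1-\alpha/n$. For generalized linear models Eq.(10) is thus a population form of the shrinkage factors of Copas [1983] and van Houwelingen and le Cessie [1990], and part (i) is a modest extension of their work. Part (ii) shows that this choice is the only safe one. In particular, neither label smoothing (Szegedy et al. [2016]) nor a penalty on squared logits is safe at any nonzero $\theta^*$.

## 6 Conclusion

The sign of the optimal size is the sign of the bias of the penalty itself. Asking this sign to be nonnegative for all input distributions forces a nondegenerate system to be flat, and multi-layered Perceptrons fail the test. For them the guarantee can be recovered by penalizing the output with the conjugate function $\Psi^*$.

These results concern a scalar output, a nonrandom size, and large $n$ with $\mu$ fixed. The unfavorable distributions that we construct contain rare inputs, and we do not claim that they are typical. We have not classified the systems that are not rich.

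## References

[1] Blagus, R. & Goeman, J.J. (2020), "Mean squared error of ridge estimators in logistic regression." *Statistica Neerlandica*, vol. 74, pp. 159–191.

[2] Box, M.J. (1971), "Bias in nonlinear estimation." *J. Roy. Stat. Soc. B*, vol. 33, pp. 171–201.

[3] Cartan, É. (1928), *Leçons sur la géométrie des espaces de Riemann.* Gauthier-Villars.

[4] Copas, J.B. (1983), "Regression, prediction and shrinkage." *J. Roy. Stat. Soc. B*, vol. 45, pp. 311–354.

[5] Cordeiro, G.M. & McCullagh, P. (1991), "Bias correction in generalized linear models." *J. Roy. Stat. Soc. B*, vol. 53, pp. 629–643.

[6] Douglas, J. (1928), "The general geometry of paths." *Annals of Mathematics*, vol. 29, pp. 143–168.

[7] Ehrhardt, M.J., Gazzola, S. & Scott, S.J. (2023), "On optimal regularization parameters via bilevel learning." arXiv:2305.18394.

[8] Eisenhart, L.P. (1927), *Non-Riemannian Geometry.* American Mathematical Society.

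[9] Ghosh, J.K. & Sinha, B.K. (1981), "A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem." *Annals of Statistics*, vol. 9, pp. 1334–1338.

[10] Hoerl, A.E. & Kennard, R.W. (1970), "Ridge regression: Biased estimation for nonorthogonal problems." *Technometrics*, vol. 12, pp. 55–67.

[11] Kobak, D., Lomond, J. & Sanchez, B. (2020), "The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization." *J. Mach. Learn. Res.*, vol. 21, no. 169.

[12] le Cessie, S. & van Houwelingen, J.C. (1992), "Ridge estimators in logistic regression." *Applied Statistics*, vol. 41, pp. 191–201.

[13] Mairhuber, J.C. (1956), "On Haar's theorem concerning Chebychev approximation problems having unique solutions." *Proc. Amer. Math. Soc.*, vol. 7, pp. 609–615.

[14] Murata, N. (2001), "Bias of estimators and regularization terms." Manuscript.

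[15] Patil, P., Du, J.-H. & Tibshirani, R.J. (2024), "Optimal ridge regularization for out-of-distribution prediction." *Proc. ICML*.

[16] Pereyra, G., Tucker, G., Chorowski, J., Kaiser, Ł. & Hinton, G. (2017), "Regularizing neural networks by penalizing confident output distributions." arXiv:1701.06548.

[17] Schaefer, R.L., Roi, L.D. & Wolfe, R.A. (1984), "A ridge logistic estimator." *Comm. Statist. Theory Methods*, vol. 13, pp. 99–113.

[18] Szegedy, C., Vanhoucke, V., Ioffe, S., Shlens, J. & Wojna, Z. (2016), "Rethinking the Inception architecture for computer vision." *Proc. CVPR*.

[19] Theobald, C.M. (1974), "Generalizations of mean square error applied to ridge regression." *J. Roy. Stat. Soc. B*, vol. 36, pp. 103–106.

[20] van Houwelingen, J.C. & le Cessie, S. (1990), "Predictive value of statistical models." *Statistics in Medicine*, vol. 9, pp. 1303–1325.

[21] Weyl, H. (1921), "Zur Infinitesimalgeometrie: Einordnung der projektiven und der konformen Auffassung." *Nachr. Ges. Wiss. Göttingen*, pp. 99–112.

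## A Proof of Lemma 1

Put $L_n=n^{-1}\sum_pd(z_p,\cdot)$ and $\lambda=\alpha/n$. Let $\varepsilon$ be the largest absolute value on $K$ of the derivatives of order $0$ to $3$ of $L_n-L$ and $r_n-r$. Near $K$, every derivative of a summand is bounded by a constant times $1+|y|$, and $y$ has all moments. The Sobolev and Marcinkiewicz–Zygmund inequalities give $E\varepsilon^j=O(n^{-j/2})$ for every $j$.

The unique minimizer of $L$ on $K$ is $\theta^*$, and its Hessian there is $Q$. Choose $\delta$ so small that, when $\varepsilon\le\delta$ and $|\lambda|\le\delta$, both estimators lie inside a ball around $\theta^*$ on which their objectives are uniformly strongly convex. The event $\varepsilon>\delta$ has probability smaller than any power of $n$, and contributes $O(n^{-3})$ to the expectations below. We work on its complement.

Put $e=\hat\theta-\theta^*$, $S=\nabla L_n(\theta^*)$, $D=\nabla^2L_n(\theta^*)-Q$ and $T=\nabla^3L(\theta^*)$. Then $e=O(\varepsilon)$, and the equation $\nabla L_n(\hat\theta)=0$ gives

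$$e+Q^{-1}S=-Q^{-1}\left(De+\tfrac12T(e,e)\right)+O(\varepsilon^3). \tag{11}$$

Substitute $e=-Q^{-1}S+O(\varepsilon^2)$ on the right. With summation over repeated indices, we get $Ee=b/n+O(n^{-3/2})$, where

$$(Qb)_j=(Q^{-1})^{kl}\left(s_{jkl}-\tfrac12T_{jkl}\right),\qquad s_{jkl}=E(\partial_j\partial_kd\;\partial_ld).$$

From $\partial_jd=(f-y)\partial_j\eta$ and $u=V\nabla\eta$ we find

$$s_{jkl}=E(u_l\,\partial_j\partial_k\eta),\qquad T_{jkl}=E(A_{kl}\,\partial_j\eta+u_k\,\partial_j\partial_l\eta+u_l\,\partial_j\partial_k\eta),$$

and Eq.(1) follows.

Let $\hat Q=\nabla^2L_n(\hat\theta)$. Since $\bar\theta-\hat\theta=-\lambda\hat Q^{-1}\nabla r_n(\hat\theta)+O(\lambda^2)$,

$$L(\bar\theta)-L(\hat\theta)=-\lambda\,\nabla r_n(\hat\theta)^T\hat Q^{-1}\nabla L(\hat\theta)+\tfrac12\lambda^2\dot r^TQ^{-1}\dot r+O(\lambda^2\varepsilon+|\lambda|^3).$$

We have $\nabla L(\hat\theta)=Qe+\frac12T(e,e)+O(\varepsilon^3)$ and $\hat Q=Q+D+T(e,\cdot)+O(\varepsilon^2)$. By Eq.(11),

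$$\hat Q^{-1}\nabla L(\hat\theta)=e-Q^{-1}\left(De+\tfrac12T(e,e)\right)+O(\varepsilon^3)=2e+Q^{-1}S+O(\varepsilon^3).$$

This is the origin of the factor 2. Also

$$\nabla r_n(\hat\theta)=\dot r+(\nabla r_n(\theta^*)-\dot r)-\ddot rQ^{-1}S+O(\varepsilon^2).$$

The second term depends only on the inputs, and $S$ has mean zero given the inputs. As $E(SS^T)=Q/n$, the inner product of the last two displays has expectation $\kappa/n+O(n^{-3/2})$. Hence, uniformly for $|\lambda|\le\delta$,

$$G_n(\alpha)-G_n(0)=\tfrac12\lambda^2\dot r^TQ^{-1}\dot r-\frac{\lambda\kappa}n+O\left(|\lambda|n^{-3/2}+\lambda^2n^{-1/2}+|\lambda|^3+n^{-3}\right).$$

This proves Eq.(3). After reducing $\delta$, it also shows that $G_n(\alpha)>G_n(0)$ for $M\le|\alpha|\le\delta n$, when $M$ and $n$ are large.

Finally let $|\lambda|>\delta$. Because $\dot r\neq0$, the gradient $\nabla L_n+\lambda\nabla r_n$ has no zero in a fixed small ball around $\theta^*$ once $\varepsilon$ is below a fixed constant. So $G_n(\alpha)-L(\theta^*)$ is bounded away from zero, while $G_n(0)\to L(\theta^*)$. The sequence $\alpha_n$ is therefore bounded, and Eq.(3) gives Eq.(4). ∎

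## B Proof of Lemma 2 and Theorem 1

Put $d\nu=d\mu/V$. Then $Q=\int uu^Td\nu$ and

$$\kappa=\operatorname{tr}(Q^{-1}\ddot r)-\int(\dot r^TQ^{-1}u)\operatorname{tr}(Q^{-1}A)\,d\nu. \tag{12}$$

For a weight penalty, rescaling $\nu$ does not change the sign of $\kappa$. We may thus use any finite positive measure $\nu$ with nonsingular $Q$.

For Lemma 2, put $x_m=x$ and give $x_1,\dots,x_m$ the weights $\nu_1=\dots=\nu_{m-1}=1$ and $\nu_m=\delta$. Let $v_1,\dots,v_m$ be the basis dual to $u(x_1),\dots,u(x_m)$, and put $c_j=\dot r\cdot v_j$. Then $Q^{-1}=\sum_jv_jv_j^T/\nu_j$, and

$$\kappa=\operatorname{tr}\Big\{Q^{-1}\Big(\ddot r-\sum_jc_jA(x_j)\Big)\Big\}.$$

Multiply by $\delta$ and let $\delta\to0$. Since $v_m=v/(u(x)\cdot v)$ and $\dot r=\sum_jc_ju(x_j)$, safety gives

$$\ddot r(v,v)\ge\sum_jc_jA(x_j)(v,v)=(\dot r-c_mu(x))\cdot\gamma+c_mA(x)(v,v).$$

This is Eq.(5).

For Theorem 1, put $v_x=Q^{-1}u(x)$. Then $\int v_xv_x^Td\nu=Q^{-1}$, and Eq.(6) gives $\operatorname{tr}(Q^{-1}A)=2\beta\cdot v_x$. Eq.(12) becomes

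$$\kappa=\int\left\{\ddot r(v_x,v_x)-2(\beta(x)\cdot v_x)(\dot r\cdot v_x)\right\}d\nu(x),$$

which proves both sufficiency statements.

For necessity, choose $x_1,\dots,x_{m-1}$ whose gradients span $v^\perp$. By Eq.(6) we can take $\gamma=0$ in Lemma 2, which gives (7) when $u(x)\cdot v\ne0$. The remaining $v$ follow by continuity. ∎

## C Proof of Corollary 2

Here $u=Vx$ and $A=V(1-2f)xx^T$. So Eq.(6) holds with $\beta=-\frac12\tanh(\eta/2)\,x$, and condition (7) is necessary and sufficient. Put $t=|\theta^*|$.

For weight decay, (7) says that the largest eigenvalue of $\beta\theta^{*T}+\theta^*\beta^T$ is at most $1$. That eigenvalue is

$$\beta\cdot\theta^*+|\beta|\,t=\tfrac12\tanh(|\eta|/2)\,(|x|t-|\eta|).$$

Since $m\ge2$, every $|\eta|\in[0,t]$ occurs with $|x|=1$. The condition is therefore

$$t\le\min_{\eta>0}\{\eta+2\coth(\eta/2)\}.$$

The minimum is attained where $\sinh(\eta/2)=1$, which proves (i).

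The first claim of (ii) is Eq.(8), because $\sup|\beta|<\frac12$. For the second, take $\theta^*=te_1$ and $x=x_1e_1+x_2e_2$, and put $\tau=\tanh(tx_1/2)$. Condition (7) requires

$$(F''+\tau x_1F')\,v_1^2+\tau x_2F'\,v_1v_2+(F'/t)\,v_2^2\ge0$$

for all $v_1,v_2$. Hence $F''/F'\ge t\tau^2x_2^2/4-\tau x_1$. Choosing $|x|=1$ and $x_1=t^{-1/2}$ gives $F''/F'\ge(1-o(1))\,t/4$, and integration finishes the proof. ∎

## D Proof of Theorem 3

We use the following fact here and in Appendix F. In dimension at least two, a polynomial vector field $C(v)$ that is everywhere parallel to $v$ equals $c(v)v$ for a polynomial $c$. Indeed, $v_iC_j=v_jC_i$ shows that $v_i$ divides $C_i$.

*Step 1: inputs in general position.* Choose interior points $x_1,\dots,x_{m-1}$ of $X$ such that, with $u_j=u(x_j)$, each of the following lists is a basis of $\mathbb R^m$:

1. $u_1,\dots,u_{m-1},\dot r$;
2. $u_1,\dots,u_{m-1},D_1u(x_j)$, for each $j\le m-1$;
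3. $u_1,\dots,u_{m-2},D_1u(x_j),D_2u(x_j)$, for each $j\le m-2$.

Each determinant is an analytic function of $(x_1,\dots,x_{m-1})$ on a connected open set. None vanishes identically, by richness and because any independent list can be completed to a basis by values of $u$. Hence they are all nonzero at some point.

Let $v_0$ span the orthogonal complement of $u_1,\dots,u_{m-1}$, and let $v_0,w_0$ span that of $u_1,\dots,u_{m-2}$. By item 1, $\dot r\cdot v_0\ne0$. Choose orthonormal coordinates with $\dot r$ along the last axis, and scale $v_0$ so that its last coordinate is $1$.

By item 2, $D_1u(x_j)\cdot v_0\ne0$. For $v$ near $v_0$, the implicit function theorem gives smooth points $x_j(v)$ with $x_j(v_0)=x_j$ and $u(x_j(v))\cdot v=0$.

By item 3, the map $x\mapsto(u(x)\cdot v_0,\,u(x)\cdot w_0)$ is a submersion at $x_1,\dots,x_{m-2}$. Its zeros there persist under perturbation, so the following holds.

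(P) *For every $(v,w)$ near $(v_0,w_0)$ there are points $x_j'$ near $x_j$, $j\le m-2$, such that the orthogonal complement of $u(x_1'),\dots,u(x_{m-2}')$ is $\operatorname{span}(v,w)$.*

*Step 2: use of safety.* For $v$ near $v_0$, define the smooth vector function $\gamma(v)$ by

$$u(x_j(v))\cdot\gamma(v)=A(x_j(v))(v,v)\quad(j\le m-1),\qquad\dot r\cdot\gamma(v)=0.$$

By Lemma 2, the right side of Eq.(5) is bounded above as a function of $x$. Its denominator changes sign at each of its zeros near $x_1,\dots,x_{m-1}$, and $\dot r\cdot v\ne0$. The numerator must therefore vanish at these zeros. Thus, for $x$ near any $x_j$ and $v$ near $v_0$,

$$u(x)\cdot v=0\quad\Longrightarrow\quad A(x)(v,v)=u(x)\cdot\gamma(v). \tag{13}$$

*Step 3: $\gamma$ is quadratic modulo $v$.* Apply Eq.(13) at the points $x_j'$ of (P) to the vectors $v+sw$ with $s$ small. It shows that $u(x_j')\cdot\gamma(v+sw)$ is a quadratic polynomial in $s$. Hence

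$$\gamma'''(v)(w,w,w)\in\operatorname{span}(v,w). \tag{14}$$

The exterior product of these three vectors is a polynomial in $w$ that vanishes on an open set. So Eq.(14) holds for all $w$ independent of $v$.

Write $v=(p,1)$ and $\gamma(v)=(F(p),0)$, with $p,F(p)\in\mathbb R^{m-1}$. Taking $w=(\omega,0)$ shows that $F'''(p)(\omega,\omega,\omega)$ is parallel to $\omega$. Differentiating in $p$, we see that $F''''(p)(\omega,\omega,\omega,\xi)$ is parallel to $\omega$ for every $\xi$. In particular

$$F''''(p)(\omega,\omega,\omega,\omega)=c(\omega)\,\omega$$

for a polynomial $c$. Differentiating this identity in $\omega$ along $\xi$ shows that $c(\omega)\xi$ is parallel to $\omega$ for every $\xi$. Since $m-1\ge2$, we get $c=0$.

Thus $F$ is a polynomial of degree at most three whose cubic part is parallel to $p$. Write $F(p)=F_2(p)+k(p)p$, with $F_2$ of degree at most two and $k$ a quadratic form. Then

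$$\gamma(v)-k(p)v=(F_2(p),-k(p))$$

has degree at most two in $p$. It is therefore the restriction of a homogeneous quadratic map $\Gamma(v,v)$ to the vectors $v=(p,1)$.

*Step 4: continuation.* Let $x$ be near $x_1$. By Eq.(13) and homogeneity, the quadratic form $A(x)(v,v)-u(x)\cdot\Gamma(v,v)$ vanishes on a nonempty open subset of $u(x)^\perp$, and hence on all of it. Substitute

$$v=|u(x)|^2\xi-(u(x)\cdot\xi)\,u(x),\qquad\xi\in\mathbb R^m. \tag{15}$$

The resulting identity is analytic in $x$, so it holds throughout $X$. This is Eq.(9). ∎

## E Proof of Corollary 4

Since $f=\Psi'(\eta)$ and $\Psi''>0$, richness and Eq.(9) are unchanged when $f$ is replaced by $\eta$. Write

$$\eta=a_0+F(\sigma_1,\dots,\sigma_H),\qquad\sigma_h=\tanh(w_h\cdot x+c_h),$$

where the $\sigma_h$ form the first hidden layer and $F$ is analytic on $\mathbb R^H$. Regularity implies $w_h\ne0$, since otherwise an outgoing weight of unit $h$ would duplicate a threshold.

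Assume that $\partial F/\partial\sigma_1\ne0$ at every point of $\{-1,1\}^H$. With one hidden layer this derivative is an output weight, which is nonzero by regularity. With more layers, the assumption excludes the zero sets of finitely many nonzero analytic functions of $\theta$, and these form a null set.

Put $B=\partial\eta/\partial c_1$ and $B'=\partial^2\eta/\partial c_1^2$. Let $x^1,x^2$ be the first two input coordinates. Three components of $\nabla_\theta\eta$ are $B$, $x^1B$ and $x^2B$, so $\theta^*$ is rich.

Suppose Eq.(9) holds. Let $v$ have component $x^1B$ along $a_0$, component $-1$ along the first entry of $w_1$, and no others. Then $v\cdot\nabla_\theta\eta=0$, so

$$(x^1)^2B'=(x^1B)^2\ell_1-2x^1B\,\ell_2+\ell_3, \tag{16}$$

where each $\ell_i$ is a fixed linear combination of the components of $\nabla_\theta\eta$. By analyticity, Eq.(16) holds on all of $\mathbb R^N$.

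Take a ray $x=t\xi$ with $\xi^1\ne0$ and $\lambda_h=2|w_h\cdot\xi|>0$ for all $h$, and let $t\to\infty$. Each component of $\nabla_\theta\eta$ is an analytic function of $\sigma$, or such a function multiplied by some $x^i(1-\sigma_h^2)$. Hence each $\ell_i$ is bounded, and for large $t$ it has a convergent expansion

$$\sum_\lambda(a_\lambda+a'_\lambda t)\,e^{-\lambda t}$$

over the discrete set of nonnegative integer combinations of the $\lambda_h$. It therefore either vanishes identically or is asymptotic to a nonzero multiple of $t^je^{-\lambda t}$ with $j\le1$.

On the other hand, $B=(1-\sigma_1^2)\,\partial F/\partial\sigma_1$ is asymptotic to a nonzero multiple of $e^{-\lambda_1t}$, and $B'/B$ tends to $2$ or $-2$. Dividing Eq.(16) by $(x^1)^2B$ shows that $\ell_3$ is asymptotic to a nonzero multiple of $t^2e^{-\lambda_1t}$. This is a contradiction, and Theorem 3 gives the claim. ∎

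## F Proof of Theorem 5

Clearly (c) implies (a).

Suppose (b) holds. In flat coordinates $A(v,v)=0$ for $v\perp u$, so Eq.(6) holds with

$$\beta=\frac{Au}{|u|^2}-\frac{A(u,u)}{2|u|^4}\,u. \tag{17}$$

This is bounded on $X\times U$ for a small neighborhood $U$. Place the origin of the coordinates outside $U$. The penalty (8) then gives (c).

Suppose (a) holds. We construct a connection and show that it is projectively flat. Step 1 of Appendix D uses only richness, with any nonzero vector in place of $\dot r$, so it is available at every $\theta$.

*Step 1: the connection.* Adding $\phi(v)v$ to $\Gamma(v,v)$, with $\phi$ linear, preserves Eq.(9). We use this freedom to impose $\sum_k\Gamma^k_{kj}=0$.

A normalized solution is unique. Indeed, for $v$ near $v_0$, the difference of two solutions is orthogonal to $u(x_1(v)),\dots,u(x_{m-1}(v))$, and so is parallel to $v$. Being polynomial, it equals $\phi(v)v$, and the normalization forces $\phi=0$.

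With the substitution (15), Eq.(9) is thus a linear system for the normalized $\Gamma$. Its equations are indexed by $(x,\xi)$, its coefficients are analytic in $\theta$, and it has full column rank at every $\theta$. It is solvable exactly when all maximal minors of the augmented system vanish.

By (a) and Theorem 3, these minors vanish on a set that is not null, hence on all of $\Theta$. Cramer's rule shows that the solution $\Gamma(\theta)$ is analytic. Let $\nabla$ now denote the torsion-free connection with Christoffel symbols $\Gamma$, and let $R$ be its curvature.

*Step 2: the curvature.* Fix $x$. The covariant Hessian $H=\nabla u=A-u\cdot\Gamma$ vanishes on $u^\perp\times u^\perp$. As in Eq.(17), $H=u\otimes\beta+\beta\otimes u$ for a smooth $\beta$.

Let $v,w\perp u$ at a given parameter. Every term of $(\nabla_wH)(v,v)$ and of $(\nabla_vH)(w,v)$ contains either $u$ or $H$ evaluated on vectors of $u^\perp$, so both expressions vanish. The Ricci identity then gives $u(x)\cdot R(w,v)v=0$. By (P),

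$$R(w,v)v\in\operatorname{span}(v,w)$$

for an open set of pairs. By polynomial continuation this holds for all independent pairs.

The map $w\mapsto R(w,v)v$ annihilates $v$. Every nonzero vector of $\mathbb R^m/\mathbb Rv$ is an eigenvector of the induced map, which is therefore a scalar $k(v)$. Taking the trace shows that $k$ is a quadratic form. Hence

$$R(w,v)v=k(v)w+S(w,v)v,$$

with $S$ bilinear and $S(v,v)=-k(v)$. Put $P(w,v)=-\{2S(w,v)+S(v,w)\}/3$ and

$$R_P(w,z)v=P(z,v)w-P(w,v)z-\{P(w,z)-P(z,w)\}v. \tag{18}$$

Then $R_P(w,v)v=R(w,v)v$. So $R-R_P$ is skew in its last two arguments as well as in its first two, and is totally skew. Both tensors satisfy the first Bianchi identity, which gives $R=R_P$.

*Step 3: flat coordinates.* Weyl's theorem (Weyl [1921]; see also Eisenhart [1927]) states the following. If a smooth torsion-free connection in dimension $m\ge3$ has curvature of the form (18), then near every point there are coordinates in which $\Gamma(v,v)=\phi(v)v$ for a one-form $\phi$.

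In these coordinates Eq.(9) reads $A(x)(v,v)=0$ for $v\perp u(x)$. Every level set of every $f(x,\cdot)$ thus has zero second fundamental form, and is locally a hyperplane. This proves (b). ∎

## G Proof of Theorem 6

For an output penalty, $\dot r=E(\varphi'u)$ and $\ddot r=E(\varphi''uu^T+\varphi'A)$. Eqs.(1) and (2) give

$$\kappa=E\left(\varphi''\,u^TQ^{-1}u\right)+E\left\{\left(\varphi'-\frac{\dot r^TQ^{-1}u}V\right)\operatorname{tr}(Q^{-1}A)\right\}. \tag{19}$$

For $\varphi=\Psi^*$ we have $\varphi'=\eta=c\cdot u/V$ and $\varphi''=1/V$. Hence $\dot r=Qc$, the second term of Eq.(19) vanishes, and the first equals $m$. Also $\dot r^TQ^{-1}\dot r=c^TQc=E(V\eta^2)$. This proves (i), and with $c=\theta^*$ it proves the sufficiency in (ii).

For necessity, put $d\omega=Vd\mu$, so that $Q=\int xx^Td\omega$. Let $h(x)=x^TQ^{-1}x$ and $\ell(x)=\dot r^TQ^{-1}x$. Then $\int h\,d\omega=m$, and $\ell$ is the least squares linear fit to $\varphi'(f(x))$ under $\omega$. Eq.(19) becomes

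$$\kappa=\int\left\{\varphi''V+(\varphi'-\ell)(1-2f)\right\}h\,d\omega=O(1)-\int\ell\,(1-2f)\,h\,d\omega, \tag{20}$$

where the $O(1)$ is uniform in $\omega$. The expression is unchanged when $\omega$ is rescaled.

Rotate so that $\theta^*$ is a positive multiple of $e_1$, and put $k(s)=\varphi'(f(se_1))$. Fix $s,t\in(-1,1)$ with $s\ne0$. Let $\omega$ have mass $1$ at each of $se_1$, $te_1+\delta e_2$ and $e_3,\dots,e_m$, and mass $\delta^2$ at $x_\pm=(e_1\pm e_2)/2$ for one choice of sign.

The coordinates $3,\dots,m$ decouple. Write $\ell=c_1x^1+c_2x^2/\delta$ on the plane of the first two. As $\delta\to0$, the normal equations converge to

$$\begin{pmatrix}s^2+t^2&t\\t&5/4\end{pmatrix}\begin{pmatrix}c_1\\c_2\end{pmatrix}=\begin{pmatrix}sk(s)+tk(t)\\k(t)\end{pmatrix}.$$

If $\Delta>0$ is the determinant of this matrix, then

$$c_2\to\frac{s\{sk(t)-tk(s)\}}\Delta,\qquad\delta^2h(x_\pm)\to\frac{s^2+t^2}{4\Delta}>0.$$

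The fit $\ell$ stays bounded at every support point except $x_\pm$, where it equals $c_1/2\pm c_2/(2\delta)$. Also $1-2f(x_\pm)\ne0$. So if $sk(t)\ne tk(s)$, Eq.(20) tends to $-\infty$ for one of the two signs.

Safety therefore makes $k$ linear, that is, $\varphi'(f)=a\eta$ on the range of $f$ for some constant $a$. Then $\varphi=a\Psi^*+\text{const}$ there, and $\kappa=am$ forces $a\ge0$. ∎
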